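\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newcommand{\col}{\mathrm{col}}
\newtheorem{assmp}{\bf Assumption}
\newtheorem{defn}{\bf Definition}
\newtheorem{rem}{\bf Remark}
\newtheorem{lem}{\bf Lemma}
\newtheorem{thm}{\bf Theorem}

\begin{document}
\title{Limits of Distributed Nash Equilibrium Seeking subject to
Unknown Disturbance Bounds and Unknown Input Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A recent adaptive control law steers uncertain nonlinear players exactly
to the Nash equilibrium over jointly strongly connected switching
networks, despite bounded disturbances whose bounds are unknown. We
determine how much of this result can survive an unknown input delay.
First, no control law that is exact for all bounded measurable
disturbances has any delay margin: for every positive delay, some
arbitrarily small smooth disturbance makes the control unbounded. Second,
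let a player be a chain of $r$ integrators with an unknown delay
$h\in[0,H]$, and let its control be limited to $K$ times the unknown
disturbance bound, plus a constant. Then the optimal worst-case gain from
the disturbance to the steady-state error is
$(1+o(1))\max\{h^r,H^r/(2K)\}/r!$ as $K\to\infty$. One distributed control
law attains this value for all $h$ at once. It applies globally to
nonlinear players with bounded regressors, and to the other players of the
class under a smallness condition.
\end{abstract}

\begin{IEEEkeywords}
Nash equilibrium seeking, switching graphs, adaptive control, disturbance
rejection, input delay, fundamental limitations.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{D}{istributed} Nash equilibrium seeking asks a group of
players to reach an equilibrium while each of them hears only from its
neighbors. It was solved for single integrators over static networks in
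\cite{Ye,Gadjov}, and over jointly strongly connected switching networks in
\cite{He}. High-order integrators with disturbances generated by an
exosystem were treated in \cite{Romano}. Huang \cite{Huang} removed the
exosystem and allowed uncertain nonlinear dynamics. His control law uses a
sign function with an adaptive gain. It keeps all signals bounded and
achieves exact convergence for bounded disturbances with \emph{unknown}
bounds.

That result assumes that the control acts instantly. Particular adaptive
laws are known to be destabilized by small unmodeled dynamics
\cite{Rohrs,Georgiou}, although others have a positive robustness margin
\cite{French}. In adaptive sliding mode control, the usual remedy for gain
drift is a boundary layer \cite{Plestan}, which gives up exactness. One may
ask whether a better design could keep both exactness and robustness, and,
if not, how much accuracy must be given up. We answer both questions for
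worst-case guarantees over bounded measurable disturbances.

The first answer is negative for the whole class of systems in
\cite{Huang}. Every exact control law, even a centralized one that knows
the game and the plant parameters, produces an unbounded control once an
actuator has any delay or lag (Theorem~\ref{thm:fragile}).

The second answer is a formula. Consider a chain of $r$ integrators with an
unknown delay $h\in[0,H]$ and an unknown disturbance bound $D$, and require
the control to be at most $KD$ plus a constant. For large $K$, the best
steady-state error per unit of $D$ is asymptotically
\begin{equation}\label{Estar}
E^*(h)=\frac{1}{r!}\max\Big\{h^r,\ \frac{H^r}{2K}\Big\}.
\end{equation}
Theorem~\ref{thm:lower} gives the lower bound up to the factor
$2K/(2K+1)$. Theorem~\ref{thm:upper} gives one distributed control law that
is within a factor $1+\varepsilon$ of \eqref{Estar} for every $h$, and
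whose transient tracking error has the same order. The first term of
\eqref{Estar} is the cost of the delay itself. The second is the cost of
knowing neither $h$ nor $D$. It disappears, in order of magnitude, if
either one is known (Remark~\ref{rem:either}).

Two earlier impossibility results are close to ours. Reference \cite{Bin}
excludes robust asymptotic regulation by smooth finite-dimensional
regulators. Reference \cite{Ovalle} shows that, under sampling, no
controller guarantees a predefined error when the disturbance bound is
unknown. We do not restrict the form of the controller, and we allow the
error to grow with the disturbance. On the constructive side,
\cite{Bresch} adapts to an unknown delay without persistent unmodeled
disturbances, and \cite{Sokolov} attains near-optimal accuracy in discrete
time with an unknown disturbance bound. We are not aware of an earlier
version of Theorem~\ref{thm:fragile} or of \eqref{Estar}. Our design
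borrows the estimator and the two-layer structure of \cite{He,Huang}, the
internal model feedback of \cite{Garcia}, and the idea of switching upon
falsification \cite{Sokolov,Fu}. The lower bounds are indistinguishability
arguments, in the spirit of those for adaptive confidence intervals
\cite{Low}.

Section II describes the game, the players and the admissible control laws.
Section III proves the two lower bounds and then constructs the control
law.

\textbf{Notation} We write $|\cdot|$ for the maximum norm of a vector,
$\|\cdot\|_\infty$ and $\|\cdot\|_1$ for the $L^\infty$ and $L^1$ norms of
a signal, and $*$ for convolution. The indicator of a set $I$ is
$\mathbf 1_I$. We fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi=1$ on
$(-\infty,0]$ and $\chi=0$ on $[1,\infty)$.

\section{Preliminaries}

\subsection{The Game and the Estimator}

Player $i\in\{1,\dots,N\}$ has an action $x_i\in\mathbb R^{n_i}$ and a cost
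$f_i(x_1,\dots,x_N)$. The players communicate over a switching digraph with
adjacency weights $a_{ij}(t)$. We use the hypotheses of \cite{Huang}.

\begin{assmp}\label{as1}
Each $f_i$ is convex and continuously differentiable in $x_i$. The map
$\col(\nabla_1f_1,\dots,\nabla_Nf_N)$ is strongly monotone and globally
Lipschitz.
\end{assmp}

\begin{assmp}\label{as2}
The graph switches among finitely many weighted digraphs with a positive
dwell time. Some of the switching instants divide $[0,\infty)$ into
intervals of uniformly bounded length, on each of which the union graph is
strongly connected.
\end{assmp}

The game then has a unique Nash equilibrium $\col(x_1^*,\dots,x_N^*)$. With
$z_i=\col(z_{i1},\dots,z_{iN})$, consider the estimator
\begin{equation}\label{est}
\begin{aligned}
\dot{\hat\gamma}_i&=-\delta\nabla_if_i(z_i),\\
\dot z_{ij}&=-\sum_{l=1}^Na_{il}(t)(z_{ij}-z_{lj})
-a_{ij}(t)(z_{ij}-\hat\gamma_j).
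\end{aligned}
\end{equation}

\begin{thm}[\cite{He}; see {\cite[Theorem 2]{Huang}}]\label{thm:est}
Under Assumptions \ref{as1} and \ref{as2}, there is $\delta^*>0$ such that,
for $0<\delta<\delta^*$, every solution of \eqref{est} satisfies
$\hat\gamma_i(t)\to x_i^*$ exponentially.
\end{thm}

\subsection{Players, Actuators and Control Laws}

The actions obey
\begin{equation}\label{plant}
x_i^{(r_i)}+g_i(\xi_i,t)\theta_i=v_i+d_i,
\end{equation}
where $\xi_i=\col(x_i,\dots,x_i^{(r_i-1)})$, the vector $\theta_i$ is
constant, and $d_i$ is a bounded measurable disturbance. The signal $v_i$
is the output of an actuator driven by the control $u_i$, with $u_i(t)=0$
for $t<0$. The actuator is \emph{ideal} if $v_i=u_i$, as in \cite{Huang}.
It has \emph{delay} $h$ if $v_i(t)=u_i(t-h)$. Let
$\xi_i^*=\col(x_i^*,0,\dots,0)$.

\begin{assmp}\label{as3}
Each regressor $g_i$ is continuous in $t$, locally Lipschitz in $\xi_i$
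uniformly in $t$, and bounded in $t$ for each fixed $\xi_i$.
\end{assmp}

A \emph{control law} is any causal rule that generates the $u_i$ from the
history of $\xi_1,\dots,\xi_N$, possibly through internal variables. It may
be time-varying, infinite-dimensional, hybrid, or set-valued as in the
Filippov sense. It has no direct access to $v_i$ or $d_i$. Consequently:
\begin{itemize}
\item[(P)] A closed-loop solution remains a solution if an actuator and its
disturbance are changed so that the signal $v_i+d_i$ is unchanged.
\end{itemize}
Solutions are locally bounded by definition. We consider only well-posed
loops. This means that a solution on $[0,T]$ can be continued under any
continuation of the disturbances, either to $[0,\infty)$ or up to a finite
time at which some variable becomes unbounded.

\begin{defn}
Fix the game, the graph, the $\theta_i$ and the initial conditions. A
control law is \emph{exact} if, with ideal actuators and any bounded
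measurable disturbances, every solution extends to $[0,\infty)$ and
satisfies $\xi_i(t)\to\xi_i^*$ for all $i$.
\end{defn}

\begin{rem}\label{rem:exact}
Theorem 4 of \cite{Huang} is stated for piecewise continuous disturbances,
but its control law is exact in the above sense. Indeed, the Lyapunov
inequality in its proof uses only the bound on $d_i$. It shows that all
signals are bounded and that the tracking error $\tilde\gamma$ of that
proof is square integrable. Since $\tilde\gamma$ is then Lipschitz, it
tends to zero, and the rest of the proof is unchanged.
\end{rem}

\section{Main Results}

In Sections III-A and III-B, only one player $i$ has a nonideal actuator or
a nonzero disturbance, and we omit its index.

\subsection{Exact Rejection with an Imperfect Actuator}

Let $\mu$ be a finite signed Borel measure on $[0,\infty)$, and let
\begin{equation}\label{act}
v=\mu*u,\qquad \mu(\{0\})=0.
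\end{equation}
This covers every positive delay, every stable strictly proper transfer
function, and their cascades.

\begin{thm}\label{thm:fragile}
Under Assumption \ref{as3}, let an exact control law be applied through the
actuator \eqref{act}. For every $\varepsilon>0$, there are a smooth
disturbance $d$ with $\|d\|_\infty\le\varepsilon$ and $d(t)\to0$, and a
corresponding solution, along which $u$ is unbounded.
\end{thm}

\begin{proof}
Only the first component of $d$ will be nonzero. A subscript $1$ denotes a
first component. Fix a smooth nonzero $\psi:\mathbb R\to[0,1]$ supported in
$(0,1)$. By \eqref{act}, for each integer $n\ge1$ there is $l_n\in(0,1]$
with
\begin{equation}\label{ln}
n\,|\mu|([0,l_n])\int\psi\le\frac{\varepsilon}{2n}\int\psi^2 .
\end{equation}

Suppose the solution has been built up to an integer time $j\ge0$. Let
$n_j$ be the least positive integer with $|u|\le n_j$ almost everywhere on
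$[0,j]$. Put $\psi_j(t)=\psi((t-j)/l_{n_j})$ and
\[
I_j=\int\psi_j\big[\mu*(u\mathbf 1_{[0,j]})-g(\xi^*,t)\theta\big]_1dt .
\]
This number is determined at time $j$. On $[j,j+1)$, set
$d_1=\pm(\varepsilon/n_j)\psi_j$, with the plus sign exactly when
$I_j\ge0$, and continue the solution. If it escapes before time $j+1$ or at
that time, put $d=0$ after $j+1$.

Suppose that $u$ is bounded on the maximal interval of existence. Then
$d'=d+\mu*u-u$ is bounded. By (P), we also have a solution with the ideal
actuator and the disturbance $d'$. By exactness, this solution is global
and $\xi(t)\to\xi^*$. Moreover, $n_j$ is eventually equal to a constant
$n$, and $\|u\|_\infty\le n$. By \eqref{plant},
\begin{align*}
&\int\psi_j\big[x^{(r)}+(g(\xi,t)-g(\xi^*,t))\theta\big]_1dt\\
&\qquad=I_j\pm\frac{\varepsilon l_n}{n}\int\psi^2
+\int\psi_j\big[\mu*(u\mathbf 1_{(j,\infty)})\big]_1dt
\end{align*}
for large $j$. The left side tends to zero, by one integration by parts and
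Assumption \ref{as3}. The first two terms on the right do not have opposite
signs. By \eqref{ln}, the third has modulus at most half that of the
second. Hence the right side has modulus at least
$(\varepsilon l_n/(2n))\int\psi^2>0$, a contradiction.

Thus $u$ is unbounded. Either the solution escapes in finite time, or
$n_j\to\infty$. In both cases $d(t)\to0$.
\end{proof}

By Remark \ref{rem:exact}, Theorem \ref{thm:fragile} applies to the control
law of \cite{Huang} and to every redesign of it that remains exact.

\subsection{A Lower Bound on the Accuracy}

We now give up exactness and ask what accuracy is compatible with a bounded
control. We take $\theta=0$, a case that any design for unknown $\theta$
must cover.

\begin{thm}\label{thm:lower}
Let $\theta=0$, $H>0$ and $h\in[0,H]$. Suppose that a control law has
constants $K,E,\beta\ge0$ such that, for all $D>0$ and all measurable $d$
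with $\|d\|_\infty\le D$, its solutions with delays $H$ and $h$ extend to
$[0,\infty)$ and satisfy
\begin{align}
\|u\|_\infty&\le KD+\beta&&\text{for delay }H,\label{effort}\\
\limsup_{t\to\infty}|x(t)-x^*|&\le ED+\beta&&\text{for delay }h.
\label{accuracy}
\end{align}
Then
\begin{equation}\label{lower}
E\ge\frac1{r!}\max\Big\{h^r,\ \frac{H^r}{2K+1}\Big\}.
\end{equation}
\end{thm}

\begin{proof}
Let the delay be $a\in\{h,H\}$ with $a>0$. On $[na,(n+1)a)$, the signal $v$
is determined by the solution up to time $na$. Setting the first component
of $d$ equal to $\pm D$ on this interval makes the first component of
$x((n+1)a)-x^*$ equal to $c_n\pm Da^r/r!$, where $c_n$ is determined at
time $na$. Choosing the sign of $c_n$ at every step, we obtain a solution
with
\begin{equation}\label{push}
\limsup_{t\to\infty}|x(t)-x^*|\ge Da^r/r!.
\end{equation}
For $a=h$, comparing \eqref{push} with \eqref{accuracy} and letting
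$D\to\infty$ gives $E\ge h^r/r!$.

Now take the solution constructed for $a=H$. By (P), it is also a solution
with delay $h$ and disturbance
\[
d'(t)=d(t)+u(t-H)-u(t-h).
\]
By \eqref{effort}, $\|d'\|_\infty\le(2K+1)D+2\beta$. Therefore
$DH^r/r!\le E((2K+1)D+2\beta)+\beta$. Letting $D\to\infty$ completes the
proof.
\end{proof}

\begin{rem}
If \eqref{effort} holds with the same $K$ for arbitrarily large delays,
then \eqref{accuracy} cannot hold for any single delay. An upper bound $H$
is therefore indispensable. Note also that Theorems \ref{thm:fragile} and
\ref{thm:lower} treat delayed or filtered controls as disturbances. They
make no claim about laws whose guarantees hold only for more regular
disturbances, or only with probability one.
\end{rem}

\subsection{A Control Law for One Channel}

It remains to attain \eqref{lower}. We first consider the scalar system
\begin{equation}\label{scalar}
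e^{(r)}(t)=u(t-h)+\Delta(t),\quad e(0)=\dots=e^{(r-1)}(0)=0,
\end{equation}
where $h\in[0,H]$ and $\|\Delta\|_\infty\le D$. The controller knows $H$
and a number $L_0\in(0,D]$. In this subsection, the unit of time is chosen
so that
\[
H^r=K\ge1.
\]

The control law estimates the delay from the echo of a pulse, and then
applies a feedback designed for that estimate. A large disturbance can
forge the echo. The law therefore keeps sending probes of almost the full
permitted amplitude. Maintaining a false delay then requires a disturbance
about $2K$ times as large as the one that drives the error.

Fix $\eta\in(0,1/10]$. Below, $c$ denotes constants that depend only on $r$
and $\eta$. For $a\ge0$ and $t\ge0$, define
\[
p_a(t)=\frac{t^{r-1}}{(r-1)!}\,\chi\Big(\frac{t-a}{\eta(1+a)}\Big),
\qquad q_a(t)=p_a^{(r)}(t+a).
\]
Derivatives of $p_a$ are taken on $(0,\infty)$, and all these kernels are
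zero for $t<0$. The kernel $q_a$ is smooth on $\mathbb R$. If $w$ is
locally bounded and vanishes before some time, then
$(p_a*w)^{(j)}=p_a^{(j)}*w$ for $j<r$, and
\begin{equation}\label{kernel}
(p_a*w)^{(r)}=w+(q_a*w)(\cdot-a).
\end{equation}
Direct integration and the Leibniz rule give
\begin{equation}\label{norms}
\begin{gathered}
\|p_a\|_1\le(a+\eta(1+a))^r/r!,\qquad \|q_a\|_1+\|\dot q_a\|_1\le c,\\
\|p_a^{(j)}\|_1\le c(1+a)^{r-j},\quad 0\le j<r.
\end{gathered}
\end{equation}

\begin{lem}\label{lem:probe}
There are $P>0$ and a smooth function $\Pi$ supported in $(0,P)$ such that
$|\Pi^{(r)}|\le1$ and $|\Pi^{(j)}|\le\eta/K$ for $0\le j<r$. Moreover,
whenever $\eta\le|\lambda|\le H$, there is $t$ with
$t,t+\lambda\in(0,P)$ and
\[
|\Pi^{(r)}(t+\lambda)-\Pi^{(r)}(t)|\ge2-\eta.
\]
\end{lem}

\begin{proof}
Take a smooth compactly supported $\psi$ with
$\max|\psi^{(r)}|=\psi^{(r)}(0)=1$. Replace it by
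$\omega^{-r}\psi(\omega t)$, with $\omega$ so large that the support lies
in $(-\eta/4,\eta/4)$ and the derivatives of order less than $r$ are at
most $\eta/K$ in modulus. Choose
$\lambda_1,\dots,\lambda_m\in[\eta,H]$ such that every
$\lambda\in[\eta,H]$ satisfies $\psi^{(r)}(\lambda-\lambda_n)\ge1-\eta$ for
some $n$. Put $c_n=n(H+2)$, $P=(m+1)(H+2)$ and
\[
\Pi(t)=\sum_{n=1}^m\big(\psi(t-c_n)-\psi(t-c_n-\lambda_n)\big).
\]
The $2m$ terms have disjoint supports. For $\lambda$ and $n$ as above,
$\Pi^{(r)}(c_n)=1$ and $\Pi^{(r)}(c_n+\lambda)\le-1+\eta$. For negative
$\lambda$, exchange the two points.
\end{proof}

Let $B=\|\Pi^{(r+1)}\|_\infty$ and $A=(1-2\eta)K$. The remaining constants
are chosen in this order:
\begin{itemize}
\item $R\ge32$ is large in terms of $r$ and $\eta$;
\item $K$ is large in terms of $r$, $\eta$ and $R$;
\item $\ell\in(0,1/3]$ is small in terms of $r$, $\eta$, $R$, $K$ and $B$.
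\end{itemize}
None of them depends on $h$, $D$ or $L_0$.

The control law proceeds in stages $k=0,1,\dots$. Stage $k$ has the level
$L_k=R^kL_0$. It starts at time $t_k$, when the previous stage ends, with
$t_0=0$. It has two phases.

\emph{Listening phase.} Apply $u=AL_k$ on $[t_k,t_k+\ell)$ and $u=0$
afterwards. For a signal $f$, write
\[
(Mf)(t)=\frac1\ell\int_t^{t+\ell}f-\frac1\ell\int_{t+\ell}^{t+2\ell}f .
\]
Let $a_k$ be the first $s\in[0,H]$ with $(Me^{(r)})(t_k+s)\ge AL_k/2$, and
let $a_k=H$ if there is none. The phase is completed at
$s_k=t_k+a_k+3\ell$. However, the whole stage ends at once if, at some
$t\le s_k$,
\begin{equation}\label{abort}
|e^{(r-1)}(t)-e^{(r-1)}(t_k)|=L_{k+1}(1+t-t_k).
\end{equation}
Let $\tau_k$ be one plus the actual duration of this phase. Put
$S_k=T_k+\tau_k$, where
\[
T_k=\max_{1\le j<r}\big(|e^{(j)}(t_k)|/L_{k+1}\big)^{1/(r-j)}
\]
and $T_k=0$ if $r=1$.

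\emph{Tracking phase.} Write $a=a_k$ and $S_k'=1+|e(s_k)|/L_{k+1}$. For
$t\ge s_k$, define the return path
\begin{align*}
\bar e(t)={}&e(s_k)\,\chi\Big(\frac{t-s_k-a}{S_k'}\Big)\\
&+\chi\Big(\frac{t-s_k-a}{S_k}\Big)
\sum_{j=1}^{r-1}\frac{e^{(j)}(s_k)}{j!}(t-s_k)^j .
\end{align*}
Let $\tilde u$, $w$ and $\pi$ vanish for $t<s_k$. For $t\ge s_k$, apply
$u=\tilde u$, where
\begin{subequations}\label{law}
\begin{align}
\tilde u(t)&=\bar e^{(r)}(t+a)+\pi^{(r)}(t)+(q_a*w)(t),\\
w(t)&=e^{(r)}(t)-\tilde u(t-a),\\
\pi(t)&=A\Lambda(s_k+nP)\,\Pi(t-s_k-nP).
\end{align}
\end{subequations}
Here $n=\lfloor(t-s_k)/P\rfloor$, and
\[
\Lambda(t)=\max\Big\{L_k,\ \max_{s_k\le s\le t}\ \max_{\phi\in\Phi}
\frac{|(\phi*w)(s)|}{\|\phi\|_1}\Big\}
\]
with $\Phi=\{p_a,\dots,p_a^{(r-1)},q_a,\mathbf 1_{[0,\ell]}\}$. The
function $\Lambda$ is continuous and starts at $L_k$. The stage ends when
$\Lambda$ reaches $L_{k+1}$.

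The signal $e^{(r)}$ is used only through convolutions with kernels of
bounded variation. After integration by parts, the law therefore needs only
the measured state. Between phase changes and the times $s_k+nP$, the loop
is a linear Volterra integro-differential equation and has a unique
solution.

\begin{lem}\label{lem:scalar}
For all $r\ge1$ and $\varepsilon>0$, there are $\eta$, $R$, $K_0$ and $C$
with the following property. For every $K\ge K_0$, all sufficiently small
$\ell$, every $h\in[0,H]$ and every $D\ge L_0$, the closed-loop solution of
\eqref{scalar} is global, has finitely many stages, and satisfies
\begin{align}
\|u\|_\infty&\le KD,\label{s1}\\
\limsup_{t\to\infty}|e(t)|&\le(1+\varepsilon)\frac{D}{r!}
\max\{h^r,\tfrac12\},\label{s2}\\
\|e^{(j)}\|_\infty&\le CD(1+h)^{r-j},\quad0\le j<r.\label{s3}
\end{align}
\end{lem}

\begin{proof}
\emph{Step 1: Estimates within a stage.} We claim that, throughout stage
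$k$,
\begin{equation}\label{stage}
\begin{aligned}
|e^{(j)}(t)|&\le cL_{k+1}S_k^{r-j},\quad1\le j<r,\\
|e(t)|&\le|e(t_k)|+cL_{k+1}S_k^r .
\end{aligned}
\end{equation}
In the listening phase, this follows by integrating the bound enforced by
\eqref{abort}.

In the tracking phase, we have $1+a\le S_k$. By the Leibniz rule, $\bar e$
then satisfies the bounds in \eqref{stage}, and
$|\bar e^{(r)}|+|\bar e^{(r+1)}|\le cL_{k+1}$. Also, $\bar e^{(r)}=0$ on
$[s_k,s_k+a]$, and $\bar e$ vanishes eventually. Equations \eqref{kernel}
and \eqref{law} give
\begin{equation}\label{identity}
e=\bar e+\pi(\cdot-a)+p_a*w,
\end{equation}
because both sides have the same $r$th derivative and the same initial
data at $s_k$. Since $|\phi*w|\le\|\phi\|_1\Lambda$ for $\phi\in\Phi$, and
$|\pi^{(j)}|\le\eta\Lambda$ for $j<r$, \eqref{stage} follows from
\eqref{norms} and $\Lambda\le L_{k+1}$.

In the tracking phase we also have
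\begin{equation}\label{ubound}
\begin{gathered}
|u-\pi^{(r)}|\le cL_{k+1},\qquad|\pi^{(r+1)}|\le KBL_{k+1},\\
|u|\le(A+cR)\Lambda\le(1-\eta)K\Lambda,
\end{gathered}
\end{equation}
where the last inequality holds for large $K$. In particular,
$|u|\le KL_{k+1}$ throughout stage $k$.

\emph{Step 2: The echo.} Call stage $k$ \emph{reliable} if $D\le AL_k/8$.
We show that the listening phase of a reliable stage lasts at most
$h+3\ell$, and that, if it is completed,
\begin{equation}\label{echo}
h-2\ell\le a_k\le h.
\end{equation}
We have
\[
(Me^{(r)})(t_k+s)=(Mu)(t_k+s-h)+(M\Delta)(t_k+s),
\]
and $|M\Delta|\le2D\le AL_k/4$.

If $s\le h-2\ell$, the first term involves only controls issued before
$t_k$. By \eqref{ubound}, $u$ is a sum of two signals on $(-\infty,t_k)$.
One is the probe $\pi^{(r)}$ of stage $k-1$, if there is one, and has
Lipschitz constant at most $KBL_k$. The other is bounded by
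$KL_{k-1}+cL_k$. Hence the first term has modulus at most
\[
L_k(KB\ell+2K/R+2c)<AL_k/4,
\]
and the threshold $AL_k/2$ is not reached. At $s=h$, the first term equals
$AL_k$, so the threshold is exceeded unless the phase has been ended by
\eqref{abort} or an earlier $s$ was selected. This proves the claim.

\emph{Step 3: The levels.} We prove by induction that, for every stage that
starts,
\begin{equation}\label{level}
L_k\le(1+\eta)D,\qquad\Lambda\le(1+\eta)D,
\end{equation}
the latter throughout its tracking phase. We have $L_0\le D$. Assume that
$L_k\le(1+\eta)D$.

Suppose first that the stage ends by \eqref{abort}. The pulses of stages
$0,\dots,k$ have total area at most $2K\ell L_k\le L_k$. The probe of a
stage $j<k$ has integral at most $2\eta L_{j+1}$ in modulus over any
interval. The rest of the past control is bounded by $cL_k$. Integrating
\eqref{scalar} from $t_k$ to the time in \eqref{abort} thus gives
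$L_{k+1}\le cL_k+D$. Hence $L_{k+1}\le D/(1-c/R)\le(1+\eta)D$.

Suppose next that the tracking phase is reached. If the stage is not
reliable, then $\Lambda\le RL_k<8RD/A\le D$. If it is reliable, then
$s_k-h\ge t_k+\ell$ by \eqref{echo}. Thus all earlier controls have already
acted on the plant, and for $t\ge s_k$,
\begin{equation}\label{residual}
w(t)=\Delta(t)+\tilde u(t-h)-\tilde u(t-a).
\end{equation}
Let $W$ be the essential supremum of $|w|$ on $[s_k,t]$, which is finite.
The signal $\tilde u$ is continuous at $s_k$. It is Lipschitz on
$(-\infty,t]$ with constant $(c+KB)L_{k+1}+cW$. By \eqref{echo} and
$L_{k+1}\le2RD$,
\[
W\le D+2\ell\big(2RD(c+KB)+cW\big).
\]
For small $\ell$, this gives $W\le(1+\eta)D$. Therefore
$\Lambda(t)\le\max\{L_k,W\}\le(1+\eta)D$. In either case, if the tracking
phase ends, then $L_{k+1}=\Lambda\le(1+\eta)D$. The induction is complete.

By \eqref{level}, there are finitely many stages, and the last tracking
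phase lasts forever. Inequality \eqref{s1} follows from \eqref{ubound},
\eqref{level} and $A\le(1-\eta)K$.

\emph{Step 4: The steady state.} In the last stage, $\Lambda$ increases to
a limit $\Lambda_\infty\le(1+\eta)D$. By \eqref{identity} and
\eqref{norms},
\begin{equation}\label{limit}
\limsup_{t\to\infty}|e(t)|\le
\Lambda_\infty\Big(\frac{(a+\eta(1+a))^r}{r!}+\eta\Big).
\end{equation}
Let $\bar h=\max\{h,2^{-1/r}\}$, so that $\bar h\ge\frac12$ and
$\bar h^r\ge\frac12$. If $|a-h|<\eta$, then
$a+\eta(1+a)\le(1+7\eta)\bar h$. Thus \eqref{limit} is at most
\begin{equation}\label{case1}
(1+\eta)\big((1+7\eta)^r+2\eta\,r!\big)\,D\bar h^r/r!.
\end{equation}

Now let $|a-h|\ge\eta$. Whether or not the stage is reliable,
\eqref{residual} holds for large $t$. Let $\Pi_{\rm per}$ be the
$P$-periodic extension of $\Pi$. As $t\to\infty$,
\[
\tilde u(t)=A\Lambda_\infty\Pi_{\rm per}^{(r)}(t-s_k)+(q_a*w)(t)+o(1),
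\]
and $|q_a*w|\le c\Lambda_\infty$. Take $2B\ell\le\eta$. By Lemma
\ref{lem:probe}, there are arbitrarily late intervals of length $\ell$ on
which
\[
\Pi_{\rm per}^{(r)}(t-s_k-h)-\Pi_{\rm per}^{(r)}(t-s_k-a)
\]
has constant sign and modulus at least $2-2\eta$. The mean of $w$ over such
an interval has modulus at most $\Lambda_\infty$, since
$\mathbf 1_{[0,\ell]}\in\Phi$. Averaging \eqref{residual} and passing to
the limit gives
\[
D\ge\big(2A(1-\eta)-2c-1\big)\Lambda_\infty\ge2K(1-4\eta)\Lambda_\infty
\]
for large $K$. Since $a+\eta(1+a)\le(1+2\eta)H$ and $H^r=K$, \eqref{limit}
is at most
\begin{equation}\label{case2}
\frac{(1+2\eta)^r+\eta\,r!}{1-4\eta}\cdot\frac{D}{2\,r!}.
\end{equation}
For $\eta$ small in terms of $r$ and $\varepsilon$, \eqref{case1} and
\eqref{case2} imply \eqref{s2}.

\emph{Step 5: The transient.} Put $V_k=L_{k+1}S_k^r$. For $r\ge2$,
\eqref{stage} gives $T_{k+1}\le(c/R)^{1/(r-1)}S_k$. Hence, for large $R$,
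\[
L_{k+2}T_{k+1}^r\le R(c/R)^{r/(r-1)}V_k\le2^{-r}V_k .
\]
For $r=1$, the left side is zero. In both cases,
\[
V_{k+1}\le\tfrac12V_k+2^{r-1}L_{k+2}\tau_{k+1}^r .
\]
Since $T_0=0$, we obtain $\sum_kV_k\le2^r\sum_kL_{k+1}\tau_k^r$.

An unreliable stage has $\tau_k\le3H$ and $L_k<10D/K$. A reliable stage has
$\tau_k\le h+2$ by Step 2, and $L_k\le2D$. Summing the geometric levels and
using $H^r=K$ gives
\[
\sum_kV_k\le2^rRD\big(20\cdot3^r+4(h+2)^r\big).
\]
Finally, \eqref{stage} yields $|e|\le c\sum_kV_k$, and
$|e^{(j)}|\le cL_{k+1}^{j/r}V_k^{1-j/r}$ in stage $k$ for $1\le j<r$. As
$L_{k+1}\le2RD$, this proves \eqref{s3}.
\end{proof}

\subsection{Nash Equilibrium Seeking with Unknown Delays}

We now return to \eqref{plant} with $v_i(t)=u_i(t-h_i)$. Fix any $L_0>0$
and $\delta\in(0,\delta^*)$. Player $i$ runs \eqref{est} and forms a
reference $y_i$ as follows. Let $\varphi$ be smooth, supported in $(0,1)$,
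with integral one. Let $\zeta_i(t)=x_i(0)$ for $t\le0$, and for $t\ge0$ let
\begin{equation}\label{ref}
\begin{aligned}
\dot\zeta_i&=\kappa_i\tanh(\hat\gamma_i-\zeta_i),\\
y_i(t)&=(\varphi*\zeta_i)(t)
+\chi\Big(\frac{t}{\nu_i}\Big)\sum_{j=1}^{r_i-1}\frac{x_i^{(j)}(0)}{j!}t^j,
\end{aligned}
\end{equation}
where $\tanh$ acts componentwise. The $r_i$th derivatives of the two terms
of $y_i$ are $O(\kappa_i)$ and $O(1/\nu_i)$, uniformly in $t$. Player $i$
can therefore choose $\kappa_i,\nu_i>0$ from $L_0$ and $\xi_i(0)$ so that
$|y_i^{(r_i)}|\le L_0$.

Put $Y_i=\col(y_i,\dots,y_i^{(r_i-1)})$. Then $Y_i(0)=\xi_i(0)$. By Theorem
\ref{thm:est}, $\zeta_i\to x_i^*$ and $\dot\zeta_i\to0$, so
$Y_i(t)\to\xi_i^*$. The reference does not depend on $K$, $H$, the delays,
the parameters $\theta_i$ or the disturbances.

Player $i$ applies the law of Section III-C to each component of $x_i-y_i$,
with time measured in the unit
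\[
b_i=HK^{-1/r_i}.
\]
Only \eqref{est} requires communication. The resulting law uses no
knowledge of $g_i$, $\theta_i$, $h_i$ or the bound on $d_i$.

\begin{thm}\label{thm:upper}
Under Assumptions \ref{as1} to \ref{as3}, for every $\varepsilon>0$ there
are $K_0$ and $C$, depending only on $\varepsilon$ and $r_1,\dots,r_N$,
such that the following holds for all $K\ge K_0$, $H>0$ and $L_0>0$. Take
any initial condition and any delay $h_i\in[0,H]$. For
$\rho\in(0,\infty]$, put
\[
D_i=L_0+\|d_i\|_\infty+
\sup_{t\ge0,\ |\xi-Y_i(t)|\le\rho}|g_i(\xi,t)\theta_i|.
\]
Suppose that $D_i$ is finite and
\begin{equation}\label{small}
CD_i(h_i+b_i)^j<\rho,\qquad j=1,\dots,r_i.
\end{equation}
Then, under the above control law, $\xi_i$ exists and is bounded on
$[0,\infty)$, and
\begin{subequations}\label{final}
\begin{gather}
\|u_i\|_\infty\le KD_i,\\
\limsup_{t\to\infty}|x_i-x_i^*|\le(1+\varepsilon)\frac{D_i}{r_i!}
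\max\Big\{h_i^{r_i},\frac{H^{r_i}}{2K}\Big\},\\
\|x_i^{(j)}-y_i^{(j)}\|_\infty\le CD_i(h_i+b_i)^{r_i-j},
\quad0\le j<r_i.\label{finalc}
\end{gather}
\end{subequations}
If $g_i\theta_i$ is bounded, one may take $\rho=\infty$, and \eqref{small}
holds automatically.
\end{thm}

\begin{proof}
For each component, define $e(s)=b_i^{-r_i}(x_i-y_i)(b_is)$. It satisfies
\eqref{scalar} with delay $h_i/b_i\in[0,K^{1/r_i}]$. The signal $\Delta(s)$
is the corresponding component of
$d_i-g_i\theta_i-y_i^{(r_i)}$ at time $b_is$. Between the events of the
control law, the nonlinear loop is a Volterra integro-differential equation
with a locally Lipschitz right side. It thus has a unique local solution.

Let $T^*$ be the supremum of the times up to which this solution exists and
$|\xi_i-Y_i|\le\rho$. Before $T^*$, we have $|\Delta|\le D_i$, and
$D_i\ge L_0$. If $T^*$ is finite, extend $\Delta$ by zero beyond that time.
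By causality and uniqueness, Lemma \ref{lem:scalar} applies on $[0,T^*)$.
It gives finitely many stages, a bounded control, and \eqref{finalc} on
that interval. By \eqref{small}, the solution then continues beyond $T^*$
with $|\xi_i-Y_i|<\rho$, a contradiction.

Hence $T^*=\infty$. Rescaling \eqref{s1}--\eqref{s3} and using
$y_i\to x_i^*$ gives \eqref{final}. Since $Y_i$ is bounded, so is $\xi_i$.
\end{proof}

For $\theta_i=0$, Theorem \ref{thm:upper} gives \eqref{effort} and
\eqref{accuracy} for all $h\in[0,H]$, with $E=(1+\varepsilon)E^*(h)$ and
with $\beta$ proportional to the arbitrary number $L_0$. Theorem
\ref{thm:lower} shows that no law can have $E<\frac{2K}{2K+1}E^*(h)$ at
even one $h$. This establishes \eqref{Estar}, including its constant, as
$K\to\infty$.

\begin{rem}
For an unbounded regressor, Assumption \ref{as3} makes $D_i$ finite when
$\rho=1$. Condition \eqref{small} then holds whenever the actual delay
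$h_i$ and the design parameter $b_i$ are small enough. This part of Theorem
\ref{thm:upper} is not global. Some restriction is needed, since a solution
of \eqref{plant} may escape before the first control arrives.
\end{rem}

\begin{rem}\label{rem:either}
Let $\theta_i=0$. If $h>0$ is known, take it as the unit of time in
\eqref{scalar} and apply $u=q_1*w$, where $w=e^{(r)}-u(\cdot-1)$. Then
$w=\Delta$ and $e=p_1*\Delta$. In the original units, the error is at most
$(1+2\eta)^rDh^r/r!$, with $|u|\le cD$. If instead $D$ is known, a
homogeneous sliding mode controller has a bounded control and an error
$O(h^r)$ without knowing $h$ \cite{Levant}. Thus the term $H^r/(2K)$ arises
only when both quantities are unknown.
\end{rem}

\begin{rem}
Linear time-invariant feedback cannot obtain the factor $1/K$. Suppose a
finite-dimensional linear state feedback stabilizes a scalar chain of $r$
integrators for all delays in $[0,H]$, and let $E$ be its error gain at
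$h=0$. Its loop transfer function $G$ is strictly proper and has a pole at
zero. Hence $|G(\mathrm i\omega)|=1$ for some $\omega>0$. Some delay below
$2\pi/\omega$ places a closed-loop pole at $\mathrm i\omega$, so
$H<2\pi/\omega$. A sinusoidal disturbance of this frequency gives
\[
E\ge\frac{1}{\omega^r|1+G(\mathrm i\omega)|}\ge\frac{1}{2\omega^r}
>\frac{H^r}{2(2\pi)^r},
\]
however large a control is permitted.
\end{rem}

\end{document}
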